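# On the Asymptotics of Kneser Ramsey Numbers

Claude

*Autonomous unpublished manuscript*

## Abstract

The Kneser graph $\mathrm{KG}(n,r)$ contains a clique of size $s$ exactly when $n\ge sr$. We prove that once $n\ge sr+Cr^{1-c}$, every $q$-coloring of its edges contains a *monochromatic* clique of size $s$. The constants $c,C>0$ depend only on $s$ and $q$. This determines the Kneser Ramsey numbers asymptotically: $R^{\mathrm{KG}}_r(s,t)=sr+O(r^{1-c})$ for all fixed $s\ge t\ge 3$. In the previous upper bound, the coefficient of $r$ was larger than the classical Ramsey number $R(s,t-1)$. For triangles we obtain $3r+O(r^{3/4}\log^{1/4}r)$, and we extend the asymptotic result to Kneser hypergraphs of every uniformity. The proofs treat vertices of the Kneser graph as samples of a random node embedding. Isomorphic nodes have the same embedding distribution, and a small correction makes their samples receive the same colors.

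## 1 Introduction

Ramsey's theorem concerns edge colorings of complete graphs, and Lovász's theorem concerns vertex colorings of Kneser graphs. Heath et al. (2025) began the systematic study of their combination. The *Kneser Ramsey number* $R^{\mathrm{KG}}_r(s,t)$ is the least $n$ such that every red/blue coloring of the disjoint pairs of $r$-subsets of $[n]$ has a red $s$-clique or a blue $t$-clique. For $s\ge t\ge3$, the general bounds of Araujo (2026) and Heath et al. (2025) are
$$sr+(t-2)(s-1)\ \le\ R^{\mathrm{KG}}_r(s,t)\ \le\ (M_1+1)r+M_2-1, \tag{1}$$
where $M_1\ge M_2$ are the classical Ramsey numbers $R(s-1,t)$ and $R(s,t-1)$, in some order. The coefficients of $r$ already differ for triangles, where they are $3$ and $4$. For $s=t$ the gap between them is exponential in $s$. *Is the true coefficient governed by Ramsey numbers, or only by the room that one clique needs?*

The difficulty is visible in the case of triangles. If $n$ is close to $3r$, two vertices of a triangle nearly determine the third. The usual proof of Ramsey's theorem, which repeatedly passes to a monochromatic neighborhood, runs out of vertices after three steps. *Can a Ramsey argument work when the host graph has no room for a larger clique?*

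Our answer can be phrased in terms of an idea in graph representation learning. Srinivasan & Ribeiro (2020) regard a positional node embedding as a sample from a permutation-equivariant distribution, and the structural role of a set of nodes as a property of that distribution. Isomorphic nodes, like the lynx and the orca in their food web, have the same distribution even though their samples differ.

We read a subset of $[n]$ as $n$ samples of a one-bit embedding of a node in a small Kneser graph. Two adjacent nodes are isomorphic relative to their common neighbors. So the colors that their samples receive from those neighbors have the same distribution. Concentration of measure then lets us correct one sample slightly so that the colors are equal. Many corrected samples can imitate a single sequence of reference samples, and we apply Ramsey's theorem to the indices of that sequence. The references need not be disjoint from one another, so together they occupy the room of one vertex.

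*Contributions:* (a) We show that $R^{\mathrm{KG}}_r(s,t)=sr+O(r^{1-c})$, and that the same holds for any number of colors. (b) We prove that the coefficient is also $s$ for hypergraphs of every uniformity. (c) We show that $R^{\mathrm{KG}}_r(3,3)=3r+O(r^{3/4}\log^{1/4}r)$. (d) We obtain explicit Ramsey graphs for $K_s$ with fractional chromatic number at most $s+\varepsilon$ and $\exp(\varepsilon^{-O(1)})$ vertices.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $\binom{V}{r}$ for the family of $r$-subsets of $V$. Logarithms are natural, $\log^{(0)}x=x$, and $\log^{(j+1)}x=\log\log^{(j)}x$. Implied constants depend only on $k$, $s$ and $q$.

**Definition 1 (Cliques).** A *$k$-clique* in a family $\mathcal H$ of nonempty sets is a set of $k$ pairwise disjoint members of $\mathcal H$. The Kneser graph $\mathrm{KG}(n,r)$ has vertex set $\binom{[n]}{r}$, and its edges are the $2$-cliques.

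**Definition 2 (Ramsey families).** The family $\mathcal H$ is *$(k,s,q)$-Ramsey* if, for every coloring of its $k$-cliques with $q$ colors, some $s$-clique has all its $k$-subsets of one color. We call such an $s$-clique *monochromatic*.

**Definition 3 (Kneser Ramsey numbers).** Let $R_r(k,s,q)$ be the least $n$ for which $\binom{[n]}r$ is $(k,s,q)$-Ramsey.

Thus $R_1(k,s,q)$ is the classical $k$-uniform Ramsey number, and $R_r(2,s,2)=R^{\mathrm{KG}}_r(s,s)$. Clearly
$$sr\le R_r(k,s,q)\le r\,R_1(k,s,q).$$

Our random sets will not have size exactly $r$, so we extend colorings to all sets.

**Definition 4 (Extended coloring).** To *trim* a subset of $[n]$ of size at least $r$ is to keep its $r$ smallest elements. Let $\chi$ color the $k$-cliques of $\binom{[n]}r$ with colors in $[q]$. If $A_1,\dots,A_k\subseteq[n]$ are pairwise disjoint and have size at least $r$, let $\chi(A_1,\dots,A_k)$ be the color of the trimmed clique. Otherwise let $\chi(A_1,\dots,A_k)=0$.

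## 3 A Sampling Framework for Colorings of Kneser Graphs

*How can a symmetry of the Kneser graph constrain a coloring that has no symmetry?* It constrains the distribution of the colors on a random configuration. This section turns that constraint into one on a single configuration.

*Roadmap:* We first construct small families that are Ramsey for vertex colorings. We then sample embeddings of such families and correct the samples. The outcome is a theorem that raises both the uniformity and the clique size by one. All proofs are in the Appendix.

### 3.1 On Templates

A *template* is a family of equal-sized subsets of a small ground set. We call its members *positions*.

**Definition 5 (Interval templates).** Let $\mathcal I(m,a,J)$ be the family of $a$-subsets of $[m]$ that are unions of at most $J$ intervals of integers.

Listing the endpoints of the intervals shows that $|\mathcal I(m,a,J)|\le m^{2J}$.

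**Lemma 1.** For all $h\ge2$ and $Q\ge1$ there is an integer $C_0=C_0(h,Q)\ge0$ such that $\mathcal I(ha+C_0,\,a,\,(Q+1)h)$ is $(1,h,Q)$-Ramsey for every $a\ge1$.

This is a form of the theorem of Alon, Frankl & Lovász (1986), and its proof is the standard one. It matters here because the template has polynomially many positions and wastes only an $O(1/a)$ fraction of its ground set.

### 3.2 On Samples and Their Twins

**Definition 6 (Sampled embedding).** Let $\Omega$ be a finite set, and let $\omega(1),\dots,\omega(n)$ be independent and uniform in $\Omega$. The *embedding* of $X\subseteq\Omega$ is
$$Z_X=\{z\in[n]:\omega(z)\in X\}.$$

Disjoint positions have disjoint embeddings. Each coordinate $z$ gives one bit to every position, and the law of these bits is equivariant under permutations of $\Omega$. So this is a node embedding in the sense of Srinivasan & Ribeiro (2020). The next lemma resembles, in conditional form, their observation that isomorphic nodes have the same embedding distribution.

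**Lemma 2 (Isomorphic positions).** Let $X,Y\subseteq\Omega$ be disjoint nonempty sets of equal size, and fix $D\subseteq[n]$. Obtain $\bar\omega$ from $\omega$ by replacing all values in $X\cup Y$ with one new symbol. Then:

1. $\bar\omega$ determines $W=(Z_X\cup Z_Y)\setminus D$, as well as $Z_{X'}$ for every $X'$ disjoint from $X\cup Y$.
2. Given $\bar\omega$, the set $Z_Y\setminus D$ is a uniformly random subset of $W$, and $Z_X\setminus D$ is its complement in $W$.

We now pass from equal distributions to equal values.

**Definition 7 (Twins).** Let $f$ be a function on the subsets of $W$. A *$\tau$-twin* of $U\subseteq W$ is a set $S\subseteq W$ such that
$$f(S)=f(U)\qquad\text{and}\qquad |S\,\triangle\,(W\setminus U)|\le\tau .$$

A twin of $U$ looks the same as $U$ to $f$, but it is nearly the complement of $U$.

**Lemma 3 (Most samples have twins).** Let $|W|\le n$ and $\tau>0$, and let $f$ take at most $L$ values. A uniformly random $U\subseteq W$ has no $\tau$-twin with probability at most $L\exp(-\tau^2/(2n))$.

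Repeated use of twins gives the central result of this section.

**Theorem 1 (From templates to Kneser hypergraphs).** Let $s>k\ge2$ and $q\ge2$. Put $K=R_1(k,s,q)$ and $Q=q\binom Ks$. Suppose that $\mathcal H\subseteq\binom{[m]}a$ is $(k-1,s-1,Q)$-Ramsey, and let $N=|\mathcal H|$. Then $\binom{[n]}r$ is $(k,s,q)$-Ramsey whenever
$$1\le r\le \frac{a}{m+a}\,n-16\,(NK)^k\,n^{1-2^{-K}}\log\big((q+1)(n+1)\big). \tag{2}$$

**Remark 1 (The room used by the references).** The proof adds a single position $Y$ to the template and uses it for $K$ rounds. The Ramsey number $K$ therefore appears only in the error term of (2).

**Remark 2 (Corrections create dependence).** A corrected sample depends on $Z_Y$, so Lemma 2 does not apply to it directly. We prove that twins exist simultaneously for *every* possible sequence of small earlier corrections. This union bound costs a square root in each round, which explains the exponent $2^{-K}$.

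## 4 Results

### 4.1 Quantitative Results

For graphs we apply Theorem 1 to the templates of Lemma 1. For hypergraphs we use the result for uniformity $k-1$ to supply the template.

**Theorem 2 (Asymptotics of Kneser Ramsey numbers).** For all $s>k\ge2$ and $q\ge2$ there is $c=c(k,s,q)>0$ such that, as $r\to\infty$,
$$R_r(k,s,q)=sr+O\!\left(\frac{r}{(\log^{(k-2)}r)^{c}}\right).$$
In particular, $R_r(2,s,q)=sr+O(r^{1-c})$.

**Corollary 1.** For all $s\ge t\ge3$ there is $c>0$ such that $R^{\mathrm{KG}}_r(s,t)=sr+O(r^{1-c})$.

The exponent $c$ is explicit but very small. For triangles in two colors, one round of twins suffices and no topology is needed.

**Theorem 3 (Triangles).** $R^{\mathrm{KG}}_r(3,3)=3r+O(r^{3/4}\log^{1/4}r)$.

Table 1 compares these results with the earlier upper bound.

| $(s,t)$ | Upper bound in (1) | This work |
|---|---|---|
| $(3,3)$ | $4r+2$ | $3r+O(r^{3/4}\log^{1/4}r)$ |
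| $(4,4)$ | $10r+8$ | $4r+O(r^{1-c})$ |
| $(5,5)$ | $26r+24$ | $5r+O(r^{1-c})$ |
| $(s,s)$ | $2^{\Theta(s)}\,r$ | $sr+O(r^{1-c})$ |

*Table 1: Upper bounds on $R^{\mathrm{KG}}_r(s,t)$. The leading coefficients in the last column are optimal.*

### 4.2 Qualitative Results

Call a graph *$q$-Ramsey for $K_s$* if every $q$-coloring of its edges has a monochromatic $K_s$. Such a graph has chromatic number at least $R_1(2,s,q)$, since otherwise we could pull back a good coloring of a complete graph. The fractional chromatic number, which measures how well a random independent set can cover each vertex, obeys only the trivial lower bound $s$.

**Corollary 2.** For $s\ge3$ and $q\ge2$ there is $C$ with the following property. For each $0<\varepsilon<1/2$, some Kneser graph on at most $\exp(\varepsilon^{-C})$ vertices is $q$-Ramsey for $K_s$ and has fractional chromatic number at most $s+\varepsilon$. In particular, this graph contains no $K_{s+1}$.

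Averaging over random permutations turns one monochromatic clique into many.

**Corollary 3.** For $s\ge3$ and $q\ge2$ there is $C$ with the following property. Let $0<\varepsilon<1/2$, $r\ge\varepsilon^{-C}$ and $n\ge(s+\varepsilon)r$. In every $q$-coloring of the edges of $\mathrm{KG}(n,r)$, at least an $\exp(-\varepsilon^{-C})$ fraction of the $s$-cliques are monochromatic.

## 5 Related Work

*Kneser Ramsey numbers:* Vertex colorings, the case $k=1$, were settled exactly by Lovász (1978) and Alon, Frankl & Lovász (1986). Heath et al. (2025) introduced $R^{\mathrm{KG}}_r(s,t)$, motivated in part by a question of Holmsen, Hrušák and Roldán-Pensado. They proved the upper bound in (1), which is the best earlier general bound that we know. Araujo (2026) proved the lower bound in (1), and also studied a weaker problem about monochromatic triangles with empty intersection. Corollary 1 shows that his lower bound is asymptotically correct.

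*Ramsey theorems in restricted hosts:* Folkman (1970) and Nešetřil & Rödl (1976) constructed $K_{s+1}$-free Ramsey graphs for $K_s$. Burr, Erdős & Lovász (1976) studied the chromatic number of Ramsey graphs. Grytczuk, Hałuszczak & Kierstead (2004) showed that a monochromatic $K_s$ can be forced *online* within $s$-colorable graphs, and Corollary 2 is a fractional, offline counterpart of that result.

The closest general tool is the recently proved dual Ramsey theorem for equipartitions (arXiv:2612.30251). We expect that a bound of the form $sr+o(r)$ can also be extracted from it. Its estimates pass through Shelah-type bounds for the Hales–Jewett and Graham–Rothschild theorems, which are far too large to save a power of $r$. We do not use it.

*Distributions, samples and other borrowed ideas:* The view of embeddings as samples of a structural distribution comes from Srinivasan & Ribeiro (2020), who do not consider Ramsey problems. The other ingredients also have precedents. Lemma 1 follows the necklace-splitting argument of Alon (1987); see also Haviv (2024). Lemma 3 is a routine consequence of concentration and is close to the diameter theorem of Kleitman (1966). The union bound over corrections is a compression argument in the style of Littlestone & Warmuth (1986). Lowering the uniformity by making the last vertex irrelevant goes back to Erdős & Rado (1952). What is new is the use of twins to carry out their reduction in the room of one extra vertex.

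## 6 Conclusions

A Kneser graph becomes Ramsey for $K_s$ at asymptotically the same point at which it first contains $K_s$. The same is true for every number of colors and every uniformity. This settles the first-order behavior of Kneser Ramsey numbers. It does not settle the second-order term: the lower bound in (1) exceeds $sr$ by a constant, and our upper bound exceeds it by a power of $r$. We do not know whether the excess is bounded, even for triangles.

# Appendix

## 7 Preliminaries

Besides Ramsey's theorem, we use two published results.

**Bounded differences** (McDiarmid, 1989). Let $g$ be a real function of $w$ independent variables that changes by at most $1$ when one variable changes. For $x\ge0$, each of $\Pr[g\ge\mathbb Eg+x]$ and $\Pr[g\le\mathbb Eg-x]$ is at most $\exp(-2x^2/w)$.

**Dold's theorem** (Dold, 1983; see Matoušek, 2003, Section 6.2). Let $p$ be prime. There is no continuous equivariant map from a $(d-1)$-connected $\mathbb Z_p$-space to a free $\mathbb Z_p$-complex of dimension at most $d-1$.

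We use Dold's theorem as follows. Let $d=L(p-1)$, and let $\mathcal E$ be the join of $d+1$ copies of $\mathbb Z_p$, which is $(d-1)$-connected. Then

$(\ast)$ *every continuous map $v:\mathcal E\to\mathbb R^L$ is constant on some $\mathbb Z_p$-orbit.*

Indeed, subtract from $(v(gx))_{g\in\mathbb Z_p}$ its average over $g$. This gives an equivariant map into the $d$-dimensional space of $p$-tuples in $\mathbb R^L$ with sum zero. Since $p$ is prime, the action on the unit sphere of this space is free. By Dold's theorem the map must have a zero.

## 8 Proofs of Lemmas, Theorems and Corollaries

We begin with the templates.

**Lemma 1.** *For $h\ge2$ and $Q\ge1$ there is $C_0$ such that $\mathcal I(ha+C_0,a,(Q+1)h)$ is $(1,h,Q)$-Ramsey for all $a\ge1$.*

*Proof.* First let $h=p$ be prime. Put $d=(Q+1)(p-1)$, $C_0=pd$ and $m=p(a+d)$. Fix a coloring of the template with colors in $[Q]$.

A point $x\in\mathcal E$ consists of weights $\lambda_0,\dots,\lambda_d\ge0$ with sum $1$, together with a label in $\mathbb Z_p$ for each positive weight. The group acts by shifting all labels. Cut $[0,m]$ into consecutive intervals of lengths $m\lambda_0,\dots,m\lambda_d$, and let $S_g(x)$ be the union of those labeled $g$.

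For $z\in[m]$, let $\sigma_z(S)$ be the length of the part of $S$ in the cell $[z-1,z]$. Let $v_0(S)$ be the total length of $S$. For $\gamma\in[Q]$, put
$$v_\gamma(S)=\max_{X\text{ of color }\gamma}\ \min_{z\in X}\ \max\{\sigma_z(S)-\tfrac12,\,0\},$$
where an empty maximum is $0$. The map $x\mapsto(v_\gamma(S_0(x)))_{\gamma=0}^Q$ is continuous. By $(\ast)$, there is an $x$ for which no $v_\gamma(S_g(x))$ depends on $g$.

In particular, $S_0(x)$ has length $a+d$. At most $d$ cells contain a cut in their interior, so at least $a$ uncut cells lie in $S_0(x)$. The first $a$ of them form a set $X$ that is a union of at most $d+1\le(Q+1)p$ intervals. Let $\gamma$ be the color of $X$. Then $v_\gamma(S_0(x))>0$, and so $v_\gamma(S_g(x))>0$ for every $g$.

Hence each $g$ has a position $X_g$ of color $\gamma$ with $\sigma_z(S_g(x))>1/2$ for all $z\in X_g$. Since $\sum_g\sigma_z(S_g(x))=1$, these $p$ positions are pairwise disjoint.

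Now let $h=h_1h_2$ with $h_1,h_2\ge2$, and use induction on $h$. Put
$$J_i=(Q+1)h_i,\qquad a'=h_2a+C_0(h_2,Q),\qquad m=h_1a'+C_0(h_1,Q).$$
Then $m-ha$ does not depend on $a$. Fix a coloring of $\mathcal I(m,a,(Q+1)h)$.

For $X'\in\mathcal I(m,a',J_1)$, the increasing bijection $[a']\to X'$ sends each member of $\mathcal I(a',a,J_2)$ to a union of at most $J_1+J_2\le(Q+1)h$ intervals. So $X'$ contains a monochromatic $h_2$-clique of positions. Give $X'$ the color of one such clique. There are $h_1$ pairwise disjoint sets $X'$ of the same color, and their cliques together form a monochromatic $h$-clique. $\square$

Next come the two lemmas on samples.

**Lemma 2.** *The map $\bar\omega$ determines $W$ and every $Z_{X'}$ with $X'$ disjoint from $X\cup Y$. Given $\bar\omega$, the set $Z_Y\setminus D$ is a uniformly random subset of $W$, with complement $Z_X\setminus D$.*

*Proof.* The first assertion follows from the definition of $\bar\omega$. Given $\bar\omega$, the values $\omega(z)$ for $z\in W$ are independent and uniform in $X\cup Y$. Since $|X|=|Y|$, each lies in $Y$ with probability $1/2$, and otherwise it lies in $X$. $\square$

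**Lemma 3.** *If $|W|\le n$ and $f$ takes at most $L$ values, a uniformly random $U\subseteq W$ has no $\tau$-twin with probability at most $L\exp(-\tau^2/(2n))$.*

*Proof.* The case $W=\emptyset$ is trivial. Fix a value $y$ of $f$, and let $\mathcal B$ be the family of sets that have value $y$ and no $\tau$-twin. Suppose $\mathcal B\neq\emptyset$, and put
$$g(S)=\min_{B\in\mathcal B}|S\triangle B|.$$
If $U\in\mathcal B$, then $g(U)=0$. Also $g(W\setminus U)>\tau$, since a member of $\mathcal B$ within distance $\tau$ of $W\setminus U$ would be a twin of $U$. As $W\setminus U$ has the same distribution as $U$,
$$\Pr[U\in\mathcal B]\le\min\big\{\Pr[g(U)=0],\ \Pr[g(U)>\tau]\big\}.$$
If $\mathbb Eg\ge\tau/2$, the bounded differences inequality bounds the first term by $\exp(-\tau^2/(2n))$. Otherwise it gives the same bound for the second term. Summing over $y$ proves the lemma. $\square$

We can now prove the main reduction.

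**Theorem 1.** *Let $K=R_1(k,s,q)$ and $Q=q\binom Ks$. If $\mathcal H\subseteq\binom{[m]}a$ is $(k-1,s-1,Q)$-Ramsey and (2) holds with $N=|\mathcal H|$, then $\binom{[n]}r$ is $(k,s,q)$-Ramsey.*

*Proof.* Fix a coloring $\chi$, extended as in Definition 4. Sample an embedding with $\Omega=[m+a]$. The reference position is $Y=\{m+1,\dots,m+a\}$, which is disjoint from every member of $\mathcal H$. Put
$$b=(NK)^{k-1},\qquad \ell=\log\big((q+1)(n+1)\big),\qquad \tau_j=8b\ell\,n^{1-2^{-j}}\quad(0\le j\le K).$$
Then $b\ge NK$, $\ell\ge1$, and $1\le\tau_0\le\dots\le\tau_K$. For $j\ge1$,
$$\frac{\tau_j^2}{2n}=4b\ell\,\tau_{j-1}. \tag{3}$$

*Step 1: twins exist for every history.* For $j\in[K+1]$, a *$j$-history* is a family $E=(E_{X,i})_{X\in\mathcal H,\,1\le i<j}$ of subsets of $[n]$ with $|E_{X,i}|\le\tau_i$. The set of histories does not depend on $\omega$. A $j$-history and $\omega$ together define
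$$D_i=\bigcup_{X\in\mathcal H,\ i'<i}E_{X,i'},\qquad U_i=Z_Y\setminus D_i\qquad(1\le i\le j),$$
$$B_{X,i}=(Z_X\setminus D_i)\,\triangle\,E_{X,i}\qquad(X\in\mathcal H,\ 1\le i<j).$$
The $U_i$ are the reference samples, and the $B_{X,i}$ are the corrected samples.

Fix $j\in[K]$, a position $X\in\mathcal H$, and a $j$-history $E$. Let $W=(Z_X\cup Z_Y)\setminus D_j$. For $S\subseteq W$, let $f(S)$ be the list of all values
$$\chi(B_{X_1,i_1},\dots,B_{X_{k-1},i_{k-1}},S),$$
where each $X_l\in\mathcal H$ is disjoint from $X$ and each $i_l<j$. The list has at most $b$ entries. So $f$ takes at most $(q+1)^b\le e^{b\ell}$ values.

Apply Lemma 2 to $X$, $Y$ and the fixed set $D_j$. Every $X_l$ above is disjoint from $X\cup Y$, and $E$ is fixed. Hence $\bar\omega$ determines both $W$ and $f$. Given $\bar\omega$, the set $U_j$ is a uniformly random subset of $W$. By Lemma 3 and (3),
$$\Pr[U_j\text{ has no }\tau_j\text{-twin}]\le\exp(b\ell-4b\ell\tau_{j-1})\le\exp(-3b\ell\tau_{j-1}).$$

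There are at most $(n+1)^\tau$ subsets of $[n]$ of size at most $\tau$. So the number of $j$-histories is at most
$$(n+1)^{NK\tau_{j-1}}\le\exp(b\ell\tau_{j-1}).$$
Summing over $j$, $X$ and $E$, the probability that some twin is missing is at most $NKe^{-2NK}<1/4$.

Next, let $\rho=a/(m+a)$. For $X\in\mathcal H\cup\{Y\}$, the bounded differences inequality gives
$$\Pr\big[|Z_X|<\rho n-\tau_1\big]\le\exp(-2\tau_1^2/n)\le e^{-128N^2}.$$
These $N+1$ probabilities sum to less than $1/4$. We can therefore fix $\omega$ so that all the twins above exist and all these embeddings have size at least $\rho n-\tau_1$.

*Step 2: constructing one history.* Start with the empty $1$-history. Given a $j$-history with $j\le K$, choose for each $X\in\mathcal H$ a twin $S$ supplied by Step 1, and put
$$E_{X,j}=S\,\triangle\,(Z_X\setminus D_j).$$
Since $Z_X\setminus D_j=W\setminus U_j$, we have $|E_{X,j}|\le\tau_j$. This gives a $(j+1)$-history in which $B_{X,j}=S$. After $K$ rounds, the sets $B_{X,j}$ and $U_j$, for $j\in[K]$, have three properties.

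**(i) Size.** They all have at least $r$ elements. Indeed, outside $D_{K+1}$ they agree with $Z_X$ and $Z_Y$ respectively, and $|D_{K+1}|\le NK\tau_K$. Their sizes are therefore at least $\rho n-2NK\tau_K$, which is the right-hand side of (2).

**(ii) Disjointness.** If $i<j$, then $B_{X',i}$ is disjoint from $U_j$. If also $X'\cap X=\emptyset$, then $B_{X',i}$ is disjoint from $B_{X,j}$. Both statements follow from
$$B_{X',i}\subseteq Z_{X'}\cup D_j,\qquad U_j=Z_Y\setminus D_j,\qquad B_{X,j}\subseteq(Z_X\cup Z_Y)\setminus D_j .$$

**(iii) Equal colors.** If $X_1,\dots,X_{k-1}\in\mathcal H$ are disjoint from $X$ and $i_1,\dots,i_{k-1}<j$, then
$$\chi(B_{X_1,i_1},\dots,B_{X_{k-1},i_{k-1}},B_{X,j})=\chi(B_{X_1,i_1},\dots,B_{X_{k-1},i_{k-1}},U_j).$$
This is the equation $f(S)=f(U_j)$.

*Step 3: Ramsey's theorem on the rounds.* Fix a linear order $\prec$ on $\mathcal H$. Each $(k-1)$-clique $X_1\prec\dots\prec X_{k-1}$ of $\mathcal H$ colors the $k$-subsets of $[K]$ by
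$$\{i_1<\dots<i_k\}\ \longmapsto\ \chi(B_{X_1,i_1},\dots,B_{X_{k-1},i_{k-1}},U_{i_k}).$$
By (i) and (ii), these colors lie in $[q]$. By the choice of $K$, some $I\in\binom{[K]}s$ has all its $k$-subsets of one color $\gamma$. Label the clique with one such pair $(I,\gamma)$. There are at most $Q$ labels.

*Step 4: the Ramsey property of the template.* By hypothesis, $\mathcal H$ has a clique $X_1\prec\dots\prec X_{s-1}$ all of whose $(k-1)$-subsets carry the same label $(I,\gamma)$. Write $I=\{i_1<\dots<i_s\}$, and put
$$A_l=B_{X_l,i_l}\quad(1\le l<s),\qquad A_s=U_{i_s}.$$
By (i) and (ii), these sets are pairwise disjoint and have size at least $r$. For any $l_1<\dots<l_k$ in $[s]$,
$$\chi(A_{l_1},\dots,A_{l_k})=\chi(A_{l_1},\dots,A_{l_{k-1}},U_{i_{l_k}})=\gamma .$$
The first equality holds by definition when $l_k=s$, and by (iii) otherwise. The second holds because $\{X_{l_1},\dots,X_{l_{k-1}}\}$ has label $(I,\gamma)$. Trimming $A_1,\dots,A_s$ gives a monochromatic $s$-clique. $\square$

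The asymptotic formula follows by choosing the templates.

**Theorem 2.** *For $s>k\ge2$ and $q\ge2$ there is $c>0$ with $R_r(k,s,q)=sr+O\big(r/(\log^{(k-2)}r)^c\big)$.*

*Proof.* The lower bound $sr$ is trivial. Put $\delta(n)=(\log^{(k-2)}n)^{-c}$. It suffices to find $C_1$ such that, for all large $n$,
$$\binom{[n]}r\text{ is }(k,s,q)\text{-Ramsey whenever }\ 1\le r\le\frac ns\big(1-C_1\delta(n)\big). \tag{4}$$
Indeed, for large $r$ let $x=C_1\delta(r)\le1/2$ and $n=\lceil sr(1+2x)\rceil$. Since $\delta$ is eventually decreasing,
$$\frac ns\big(1-C_1\delta(n)\big)\ge r(1+2x)(1-x)\ge r.$$
So $R_r(k,s,q)\le n=sr+O(r\delta(r))$.

We prove (4) by induction on $k$, with $K$ and $Q$ as in Theorem 1.

*Case $k=2$.* Put
$$J=(Q+1)(s-1),\qquad c=\frac{2^{-K}}{4J+2},\qquad a=\lceil n^c\rceil,\qquad m=(s-1)a+C_0(s-1,Q).$$
By Lemma 1, the template $\mathcal I(m,a,J)$ is $(1,s-1,Q)$-Ramsey. Its size is $N\le m^{2J}=O(n^{2Jc})$. We have $a/(m+a)=1/s-O(n^{-c})$. The error term in (2) is
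$$O\big(n^{1+4Jc-2^{-K}}\log n\big)=O\big(n^{1-2c}\log n\big)=O(n^{1-c}).$$
Theorem 1 now gives (4).

*Case $k\ge3$.* Put
$$c=c(k-1,s-1,Q),\qquad a=\Big\lfloor\frac{\log n}{2^{K+1}ks}\Big\rfloor,\qquad m=R_a(k-1,s-1,Q),$$
and use the template $\binom{[m]}a$. By induction,
$$m=(s-1)a+O\big(a/(\log^{(k-3)}a)^c\big).$$
Since $a=\Theta(\log n)$, we have $\log^{(k-3)}a=\Theta(\log^{(k-2)}n)$. Hence $a/(m+a)=1/s-O(\delta(n))$.

For large $n$ we also have $m\le sa$, so $N^k\le2^{ksa}\le n^{2^{-K-1}}$. The error term in (2) is therefore $O(n^{1-2^{-K-1}}\log n)=O(n\delta(n))$. Theorem 1 again gives (4). $\square$

The bound for triangles uses only Lemmas 2 and 3.

**Theorem 3.** *$R^{\mathrm{KG}}_r(3,3)=3r+O(r^{3/4}\log^{1/4}r)$.*

*Proof.* Let $n$ be large, and put $a=\lfloor(n/\log n)^{1/4}\rfloor$ and $\tau=2\sqrt{n\log n}$. We show that $\binom{[n]}r$ is $(2,3,2)$-Ramsey whenever
$$1\le r\le\frac{a}{3a+1}\,n-(a+2)\tau. \tag{5}$$
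The right-hand side is $n/3-O(n^{3/4}\log^{1/4}n)$. So this proves (4) with $\delta(n)=(\log n/n)^{1/4}$, and the theorem follows as before.

Suppose that (5) holds and that a red/blue coloring $\chi$ has no monochromatic triangle. Sample an embedding with $\Omega=[3a+1]$, and take all $a$-subsets of $\Omega$ as positions. Call positions $X,X'$ *close* if $|X\triangle X'|=2$.

A *test* is a triple $(X,X',Y)$ of positions in which $X,X'$ are close and $Y$ is disjoint from both. An $r$-set $u$ is *mixed* for this test if the pair $(\chi(Z_X,u),\chi(Z_{X'},u))$ is (red, blue) or (blue, red). The test *passes* if we can delete at most $\tau$ elements from $Z_Y$ so that no mixed subset remains.

*Each test fails with probability at most $4n^{-2}$.* The set $Y'=\Omega\setminus(X\cup X'\cup Y)$ has size $a$. For $S\subseteq W=Z_Y\cup Z_{Y'}$, let $f(S)$ record which of the two mixed patterns occur among the $r$-subsets of $S$. This function takes at most four values. Apply Lemma 2 to $Y'$ and $Y$ with $D=\emptyset$, and note that $\bar\omega$ determines $f$. By Lemma 3, $Z_Y$ has a $\tau$-twin $S$ with probability at least $1-4n^{-2}$.

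In that case $|S\cap Z_Y|\le\tau$. Suppose that $u\subseteq Z_Y\setminus S$ is mixed. Since $f(S)=f(Z_Y)$, some $r$-set $v\subseteq S$ has the same pattern as $u$. The sets $u$ and $v$ are disjoint. Their common neighbors, the trimmed $Z_X$ and $Z_{X'}$, include one joined to both in red and one joined to both in blue. Either color on $uv$ completes a monochromatic triangle, which is impossible. So the test passes.

*Comparing two edges.* Let $X,X'$ be close, and let $P$ be a position disjoint from both. Then $Y=\Omega\setminus(P\cup X\cup X')$ is a position. Fix a sequence of positions that goes from $P$ to $X$ by $a$ single swaps inside $P\cup X$, and then to $X'$. Its consecutive pairs, together with $Y$, form $a+1$ tests.

Suppose that all these tests pass, and that every position in them has an embedding of size at least $r+(a+1)\tau$. After the $a+1$ deletions, $Z_Y$ still contains an $r$-set $u$. This set is mixed for none of the tests, so
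$$\chi(Z_P,u)=\chi(Z_X,u)=\chi(Z_{X'},u).$$
There is no monochromatic triangle, so both $\chi(Z_P,Z_X)$ and $\chi(Z_P,Z_{X'})$ are the other color. Hence
$$\chi(Z_P,Z_X)=\chi(Z_P,Z_{X'}). \tag{6}$$

*Closing the triangle.* Fix pairwise disjoint positions $P_1,P_2,P_3$. Move from $P_2$ to $P_3$ by $a$ swaps inside their union, and make the comparison above at each swap with $P=P_1$. Likewise move from $P_1$ to $P_3$ with $P=P_2$.

This uses at most $2a(a+1)$ tests, all chosen independently of $\omega$. Each involves three positions. By (5) and the bounded differences inequality, a given position has an embedding of size below $r+(a+1)\tau$ with probability at most $\exp(-2\tau^2/n)\le n^{-2}$. The total probability of a failed test or a small embedding is thus at most $14a(a+1)n^{-2}<1$.

For some $\omega$, therefore, (6) holds at every swap. This gives
$$\chi(Z_{P_1},Z_{P_3})=\chi(Z_{P_1},Z_{P_2})=\chi(Z_{P_2},Z_{P_3}).$$
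The trimmed sets form a monochromatic triangle, a contradiction. $\square$

Finally, we derive the corollaries.

*Proof of Corollary 1.* If $n<sr$, the all-red coloring has no red $s$-clique and no blue $t$-clique. A monochromatic $s$-clique contains a monochromatic $t$-clique. So $sr\le R^{\mathrm{KG}}_r(s,t)\le R_r(2,s,2)$, and Theorem 2 applies. $\square$

*Proof of Corollary 2.* By Theorem 2 there are $r_0,n_0\le\varepsilon^{-O(1)}$ such that $n_0\le(s+\varepsilon/2)r_0$ and $\mathrm{KG}(n_0,r_0)$ is $q$-Ramsey for $K_s$. This graph has at most $2^{n_0}$ vertices. The sets containing a uniformly random element of $[n_0]$ form an independent set, which covers each vertex with probability $r_0/n_0$. So the fractional chromatic number is at most $n_0/r_0\le s+\varepsilon$. There is no $K_{s+1}$ because $n_0<(s+1)r_0$. $\square$

*Proof of Corollary 3.* Take $r_0,n_0$ as in the previous proof, and take $C$ large enough that $r\ge2n_0/\varepsilon$. Then
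$$n_0\lceil r/r_0\rceil\le(s+\varepsilon/2)r+n_0\le n,$$
so $[n]$ contains $n_0$ disjoint blocks of size $\lceil r/r_0\rceil$. Send each $r_0$-subset of $[n_0]$ to the trimmed union of its blocks, and then apply a uniformly random permutation of $[n]$.

This map preserves disjointness. It sends each $s$-clique of $\mathrm{KG}(n_0,r_0)$ to a uniformly random $s$-clique of $\mathrm{KG}(n,r)$. There are at most $(s+1)^{n_0}$ cliques of the first kind, and for every permutation at least one has a monochromatic image. Taking expectations, the fraction of monochromatic $s$-cliques in $\mathrm{KG}(n,r)$ is at least $(s+1)^{-n_0}$. For $C$ large enough this is at least $\exp(-\varepsilon^{-C})$. $\square$
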